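\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{algorithm,algorithmic}
\usepackage{enumitem}
\usepackage{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\Q}{\mathcal Q}
\newcommand{\Fs}{\mathcal F_s}

\title{A short convergence proof for a constraint dissolving method over a nonconvex set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu, Shen, and Jia proposed a constraint dissolving method for minimizing a smooth function subject to $G(x)\in C$ and $x\in D$, with $C$ convex and $D$ merely closed. They proved that its feasible accumulation points are Mordukhovich stationary under AM-regularity, and that all accumulation points are feasible for one explicit constraint dissolving mapping under a nondegeneracy condition. We give a short, self-contained proof of both results. It rests on the observation that, in the slack variable formulation, the existence of a constraint dissolving mapping already excludes nonzero abnormal multipliers at feasible points. One elementary lemma on bounded multipliers then serves for both feasibility and stationarity. The proof also shows that AM-regularity need not be assumed and that feasibility does not depend on the choice of the mapping.
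\end{abstract}

\noindent\textbf{Keywords.} Constraint dissolving; geometric constraints; constraint qualifications; Mordukhovich stationarity

\section{Introduction}

The subject of this paper is the problem
\begin{equation}\label{Eq:P}\tag{P}
 \min_x\ f(x)\quad\text{s.t.}\quad G(x)\in C,\ x\in D,
\end{equation}
with continuously differentiable data $f:\R^n\to\R$ and $G:\R^n\to\R^m$, a closed convex set $C$, and a closed set $D$. Since no convexity is asked of $D$, sparsity, complementarity, and rank constraints are included.

Jia et al.~\cite{JKMW} treat \eqref{Eq:P} by an augmented Lagrangian method, and Kanzow and Lapucci~\cite{KL} by penalty decomposition. Constraint dissolving methods instead compose the objective with a mapping that fixes the feasible points, and then add a quadratic penalty. Xiao, Liu, and Toh~\cite{XLT} develop this technique for equality constraints. Xiao et al.~\cite{XTWT} admit an additional convex set, and Wang, Xiao, and Liu~\cite{WXL} a rank constraint. Jia et al.~\cite{JLSS} extend the theory to \eqref{Eq:P} under asymptotic Mordukhovich (AM) regularity. The work closest to ours is that of Liu, Shen, and Jia~\cite{LSJ}, who apply the technique to the slack variable formulation
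\begin{equation}\label{Eq:Ps}\tag{$P_s$}
 \min_{x,s}\ f(x)\quad\text{s.t.}\quad G(x)-s=0,\ x\in D,\ s\in C.
\end{equation}

Their main convergence theorem \cite[Theorem~3.4]{LSJ} states that, under AM-regularity and for any constraint dissolving mapping, feasible accumulation points of their method are M-stationary. Its proof transfers AM-regularity to \eqref{Eq:Ps}, computes the action of the mapping on tangent cones, imports a normal cone estimate of Mehlitz \cite[Theorem~3.16]{Mehlitz}, and passes through two equivalence theorems. Their final result \cite[Theorem~4.5]{LSJ} removes the feasibility hypothesis for an explicit mapping under a nondegeneracy condition. This takes a separate series of eigenvalue and derivative estimates \cite[Lemma~4.4]{LSJ}. We know of no other proof of these two theorems.

We prove both from one lemma, one proposition, and three basic properties of the limiting normal cone. The simplifications are the following.
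\begin{itemize}
 \item A constraint dissolving mapping for \eqref{Eq:Ps} supplies its own constraint qualification, by two lines of linear algebra (Proposition~\ref{prop:key}(i)). AM-regularity therefore disappears from the statements and the proofs.
 \item Stationarity is obtained without tangent or normal cones to the feasible set, without the estimate from \cite{Mehlitz}, and without the equivalence theorems (Theorem~\ref{thm:main}).
 \item Feasibility follows from the same multiplier bound as stationarity, with no estimate on the mapping. For every constraint dissolving mapping, an accumulation point is feasible if and only if it admits no nonzero abnormal multiplier (Proposition~\ref{prop:feas} and Theorem~\ref{thm:explicit}).
\end{itemize}

The algorithm and the explicit mapping are those of \cite{LSJ}, and the individual tools are known. Bounding multipliers by normalization is standard; it appears in \cite[Lemma~4.2]{LSJ} for another purpose, and \cite[Section~3.3]{BDM} discusses feasibility and bounded multipliers under extended constraint qualifications. The auxiliary penalty problems in Proposition~\ref{prop:key} come from McShane's proof of the multiplier rule~\cite{McShane}, which Bertsekas and Ozdaglar~\cite{BO} carry out with an abstract set constraint. Functions that vanish on the feasible set are used for convex sets in \cite[Lemma~3.1]{XTWT}. The device of applying the transposed Jacobian of the mapping to a multiplier decomposition is taken from \cite[Proposition~2.7]{JLSS} and \cite[Proposition~2.9]{LSJ}. What we add is the observation in the first item and the short route that it opens.

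Section~\ref{sec:pre} contains the lemma and the proposition. Section~\ref{sec:alg} recalls the algorithm and proves the main theorem. Section~\ref{sec:impl} treats the explicit mapping, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:pre}

The following assumption is in force throughout. It is \cite[Assumption~1]{LSJ} with AM-regularity deleted.

\begin{assumption}\label{ass:P}
The mappings $f$ and $G$ are continuously differentiable, the sets $C\subseteq\R^m$ and $D\subseteq\R^n$ are nonempty and closed, and $C$ is convex.
\end{assumption}

We write $w=(x,s)$ and set
\[
 F(w):=f(x),\quad H(w):=G(x)-s,\quad K:=D\times C,\quad \Fs:=\{w\in K\mid H(w)=0\}.
\]
For a vector-valued mapping, $\nabla$ denotes the Jacobian. Thus
\begin{equation}\label{eq:slack}
 \nabla H(w)^\top\lambda=\bigl(\nabla G(x)^\top\lambda,\,-\lambda\bigr),\qquad \lambda\in\R^m.
\end{equation}

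\subsection{Tools from variational analysis}

A vector $v$ is a regular normal to a closed set $X$ at $z\in X$ if $\langle v,y-z\rangle\le o(\|y-z\|)$ for $y\in X$. The limiting normal cone $\mathcal N_X^{\lim}(z)$ consists of all limits of regular normals at points of $X$ tending to $z$. For the convex set $C$, it is the usual normal cone $\mathcal N_C$. We abbreviate $N(w):=\mathcal N_K^{\lim}(w)$ and use three facts, all direct consequences of the definition; see \cite[Proposition~6.6, Theorem~6.12, and Proposition~6.41]{RW}.
\begin{enumerate}[label=(N\arabic*)]
 \item\label{N:closed} If $w^k\to w$ in $K$, $v^k\in N(w^k)$, and $v^k\to v$, then $v\in N(w)$.
 \item\label{N:fermat} If $w$ is a local minimizer of a differentiable function $\psi$ over $K$, then $-\nabla\psi(w)\in N(w)$.
 \item\label{N:product} $N(w)=\mathcal N_D^{\lim}(x)\times\mathcal N_C(s)$ for all $w\in K$.
\end{enumerate}
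For $w\in K$, we also put
\[
 R(w):=\operatorname{Range}\bigl(\nabla H(w)^\top\bigr),\qquad S(w):=R(w)+N(w).
\]

\begin{definition}\label{def:M}
A feasible point $\bar x$ of \eqref{Eq:P} is M (Mordukhovich)-stationary if some $\lambda\in\mathcal N_C(G(\bar x))$ satisfies
$0\in\nabla f(\bar x)+\nabla G(\bar x)^\top\lambda+\mathcal N_D^{\lim}(\bar x)$.
\end{definition}

By \eqref{eq:slack} and \ref{N:product}, for $\bar w=(\bar x,\bar s)\in\Fs$ we have
\begin{equation}\label{eq:M}
 \bar x\text{ is M-stationary for \eqref{Eq:P}}\iff-\nabla F(\bar w)\in S(\bar w).
\end{equation}
The no nonzero abnormal multiplier constraint qualification at a point $w\in K$, feasible or not, is the implication
\begin{equation}\label{CQ}\tag{CQ}
 0\in\nabla H(w)^\top\lambda+N(w)\ \Longrightarrow\ \lambda=0.
\end{equation}

\begin{lemma}\label{lem:bounded}
Let \eqref{CQ} hold at $\bar w\in K$, let $w^k\to\bar w$ in $K$, and let $\{a^k\}$ be a bounded sequence with
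\[
 a^k\in\nabla H(w^k)^\top\lambda^k+N(w^k).
\]
Then $\{\lambda^k\}$ is bounded. If $a^k\to a$, then $a\in S(\bar w)$.
\end{lemma}

\begin{proof}
If $\{\lambda^k\}$ is unbounded, then $\|\lambda^k\|\to\infty$ and $\lambda^k/\|\lambda^k\|\to\lambda\ne0$ along a subsequence. Dividing the inclusion by $\|\lambda^k\|$ and using \ref{N:closed} gives $0\in\nabla H(\bar w)^\top\lambda+N(\bar w)$, contrary to \eqref{CQ}. For the second claim, apply \ref{N:closed} along a subsequence on which $\lambda^k$ converges.
\end{proof}

\subsection{Properties of constraint dissolving mappings}

\begin{definition}\label{def:cdm}
A continuously differentiable\footnote{We only use that $\nabla\A$ is continuous on $K$ and gives the first-order expansion of $\A$ along $K$. It does not matter whether $\A$ is defined outside $K$.} mapping $\A:K\to\R^{n+m}$ is a constraint dissolving mapping if, at every $w\in\Fs$,
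\begin{enumerate}[label=(\alph*)]
 \item $\A(w)=w$,
 \item $\nabla\A(w)^\top\nabla H(w)^\top=0$,
 \item $\nabla\A(w)^\top v=v$ for all $v\in N(w)$.
\end{enumerate}
\end{definition}

In place of (c), \cite[Definition~2.4]{LSJ} asks for a continuous matrix function $\mathcal R_{\A}$, vanishing on $\Fs$, such that $(\nabla\A(y)-I-\mathcal R_{\A}(y))^\top N(y)=\{0\}$ for all $y\in K$ near $w$. Taking $y=w$ gives (c). Hence Definition~\ref{def:cdm} covers every mapping admitted there.

\begin{proposition}\label{prop:key}
Let $\A$ be a constraint dissolving mapping, $\bar w\in\Fs$, and $P:=\nabla\A(\bar w)^\top$. Then
\begin{enumerate}[label=(\roman*)]
 \item \eqref{CQ} holds at $\bar w$;
 \item if $u\in\R^{n+m}$ and $Pu\in S(\bar w)$, then $u\in S(\bar w)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Conditions (b) and (c) say that
\begin{equation}\label{eq:P}
 P(r+v)=v\qquad\text{for all }r\in R(\bar w),\ v\in N(\bar w).
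\end{equation}

(i) Let $\nabla H(\bar w)^\top\lambda+v=0$ with $v\in N(\bar w)$. Applying $P$ gives $v=0$. Thus $\nabla H(\bar w)^\top\lambda=0$, and the second block of \eqref{eq:slack} gives $\lambda=0$.

(ii) We first show that $u-Pu\in S(\bar w)$. By (a), the function $\phi(w):=\langle u,\A(w)-w\rangle$ vanishes on $\Fs$. For $j\ge1$, let $y^j$ minimize
\[
 \phi(w)+\tfrac j2\|H(w)\|^2+\tfrac12\|w-\bar w\|^2
\]
over the compact set $\{w\in K\mid\|w-\bar w\|\le1\}$. The minimum is at most $0$, the value at $\bar w$. As $\phi$ is bounded on this set, $H(y^j)\to0$. Any accumulation point $y$ of $\{y^j\}$ therefore lies in $\Fs$ and satisfies $\frac12\|y-\bar w\|^2\le-\phi(y)=0$. Hence $y^j\to\bar w$. For large $j$ the ball constraint is inactive, and \ref{N:fermat} gives
\[
 -\nabla\phi(y^j)-(y^j-\bar w)\in\nabla H(y^j)^\top\bigl(jH(y^j)\bigr)+N(y^j).
\]
The left-hand side tends to $u-Pu$, which belongs to $S(\bar w)$ by (i) and Lemma~\ref{lem:bounded}.

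Now write $Pu=r+v$ and $u-Pu=r'+v'$ with $r,r'\in R(\bar w)$ and $v,v'\in N(\bar w)$. Then $u=(r+v)+(r'+v')$, and \eqref{eq:P}, applied to each bracket, gives $Pu=v+v'$. Consequently,
\[
 u=r+r'+Pu=(2r+r')+v\in S(\bar w).\qedhere
\]
\end{proof}

\begin{remark}
Part (i) uses the injectivity of $\nabla H(\bar w)^\top$, which is due to the slack variable; we make no such claim for the formulation in \cite{JLSS}. It also sharpens \cite[Example~4.1]{LSJ}, where $D=\R$, $C=\R^2_-$, and $G(x)=(x,-x)^\top$, and where the explicit construction is shown to fail. Since $\lambda=(1,1)^\top$ violates \eqref{CQ} at the feasible point, this example admits no constraint dissolving mapping at all.
\end{remark}

\subsection{Stationary points of the penalty problem}

For a constraint dissolving mapping $\A$ and $\beta>0$, the penalty problem of \cite{LSJ} is
\begin{equation}\label{Eq:Q}\tag{Q}
 \min_{w\in K}\ h_\beta(w):=F(\A(w))+\frac\beta2\|H(w)\|^2 ,
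\end{equation}
and $w\in K$ is M-stationary for \eqref{Eq:Q} if $-\nabla h_\beta(w)\in N(w)$. The next statement recovers \cite[Theorem~2.12]{LSJ}. It is not needed for the convergence proof.

\begin{corollary}
Let $\bar w=(\bar x,\bar s)\in\Fs$. Then $\bar x$ is M-stationary for \eqref{Eq:P} if and only if $\bar w$ is M-stationary for \eqref{Eq:Q}.
\end{corollary}

\begin{proof}
With $u:=-\nabla F(\bar w)$ and $P:=\nabla\A(\bar w)^\top$, the two conditions read $u\in S(\bar w)$ and $Pu\in N(\bar w)$. The first implies the second by \eqref{eq:P}. The converse follows from Proposition~\ref{prop:key}(ii), since $N(\bar w)\subseteq S(\bar w)$.
\end{proof}

\section{Algorithm}\label{sec:alg}

Algorithm~\ref{alg} is \cite[Algorithm~1]{LSJ} in the variable $w$. We omit the termination test because the results concern infinite sequences of iterates.

\begin{algorithm}[H]
\caption{The constraint dissolving method of Liu, Shen, and Jia}\label{alg}
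\begin{algorithmic}[1]
\REQUIRE $\beta_0>0$, $\eta\in(0,1)$, $\tau>1$, and $w^0=(x^0,G(x^0))$ with $x^0\in D$.
\FOR{$k=0,1,2,\dots$}
\STATE Find $w^{k+1}\in K$ and a residual $\varepsilon^{k+1}\in\nabla h_{\beta_k}(w^{k+1})+N(w^{k+1})$.
\STATE If $k=0$ or $\|H(w^{k+1})\|\le\eta\|H(w^k)\|$, set $\beta_{k+1}:=\beta_k$. Otherwise, set $\beta_{k+1}:=\tau\beta_k$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

By the chain rule, Step~2 says that, for all $k\ge1$,
\begin{equation}\label{eq:step}
 a^k:=\varepsilon^k-\nabla\A(w^k)^\top\nabla F(\A(w^k))\ \in\ \nabla H(w^k)^\top\bigl(\beta_{k-1}H(w^k)\bigr)+N(w^k).
\end{equation}
The two conclusions of Lemma~\ref{lem:bounded}, applied to \eqref{eq:step}, give feasibility and stationarity, respectively.

\begin{proposition}\label{prop:feas}
Let Assumption~\ref{ass:P} hold, let $\A$ be a constraint dissolving mapping, and let Algorithm~\ref{alg} generate $\{w^k\}$ with $\{\varepsilon^k\}$ bounded. An accumulation point $\bar w$ of $\{w^k\}$ is feasible for \eqref{Eq:Ps} if and only if \eqref{CQ} holds at $\bar w$.
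\end{proposition}

\begin{proof}
We have $\bar w\in K$ because $K$ is closed. The ``only if'' part is Proposition~\ref{prop:key}(i). Conversely, let \eqref{CQ} hold at $\bar w$. Along a subsequence with $w^k\to\bar w$, the vectors $a^k$ are bounded, and so is $\beta_{k-1}H(w^k)$ by Lemma~\ref{lem:bounded}. If $\beta_k\to\infty$, this forces $H(\bar w)=0$. Otherwise $\beta_k$ is eventually constant, so $\|H(w^{k+1})\|\le\eta\|H(w^k)\|$ for all large $k$, and again $H(\bar w)=0$.
\end{proof}

The main theorem is \cite[Theorem~3.4]{LSJ} without the hypothesis of AM-regularity.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:P} hold, let $\A$ be a constraint dissolving mapping, and let Algorithm~\ref{alg} generate $\{w^k\}$ with $\varepsilon^k\to0$. If an accumulation point $\bar w=(\bar x,\bar s)$ of $\{w^k\}$ is feasible for \eqref{Eq:Ps}, then $\bar x$ is M-stationary for \eqref{Eq:P}.
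\end{theorem}

\begin{proof}
Put $u:=-\nabla F(\bar w)$ and $P:=\nabla\A(\bar w)^\top$. Since $\A(\bar w)=\bar w$, we have $a^k\to Pu$ along a subsequence with $w^k\to\bar w$. Proposition~\ref{prop:key}(i) and Lemma~\ref{lem:bounded} give $Pu\in S(\bar w)$. Hence $u\in S(\bar w)$ by Proposition~\ref{prop:key}(ii), which is the assertion by \eqref{eq:M}.
\end{proof}

\begin{remark}
The proof in \cite{LSJ} also arrives at $Pu\in S(\bar w)$, which is its inclusion (20). It then invokes \cite[Theorem~2.12]{LSJ}, which starts from $Pu\in N(\bar w)$. The passage between these two inclusions is not spelled out there. Proposition~\ref{prop:key}(ii) works with the former directly.
\end{remark}

\section{The explicit constraint dissolving mapping}\label{sec:impl}

The explicit mapping is constructed under the following conditions, which are Assumptions~2 and~3 of \cite{LSJ}.

\begin{assumption}\label{ass:Q}
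The mapping $G$ is twice continuously differentiable. Matrix functions $\Q_D$ and $\Q_C$ are given, continuously differentiable on open neighborhoods of $D$ and $C$, whose values at $x\in D$ and $s\in C$ are symmetric positive semidefinite and satisfy
\[
 \operatorname{Null}\Q_D(x)=\operatorname{Span}\mathcal N_D^{\lim}(x),\qquad
 \operatorname{Null}\Q_C(s)=\operatorname{Span}\mathcal N_C(s).
\]
\end{assumption}

\begin{assumption}\label{ass:ND}
If $(x,s)\in K$, $d\in\operatorname{Span}\mathcal N_C(s)$, and $\nabla G(x)^\top d\in\operatorname{Span}\mathcal N_D^{\lim}(x)$, then $d=0$.
\end{assumption}

Fix $\alpha>0$, let $\Q(w)$ be the block diagonal matrix with blocks $\Q_D(x)$ and $\Q_C(s)$, and define
\begin{equation}\label{eq:A}
\begin{aligned}
 M(w)&:=\nabla H(w)\Q(w)\nabla H(w)^\top+\alpha\|H(w)\|^2I_m,\\
 \A(w)&:=w-\Q(w)\nabla H(w)^\top M(w)^{-1}H(w).
\end{aligned}
\end{equation}
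For completeness, we include the part of the computation in \cite[Lemma~4.2 and Proposition~4.3]{LSJ} that Definition~\ref{def:cdm} requires.

\begin{lemma}\label{lem:explicit}
Under Assumptions~\ref{ass:P}--\ref{ass:ND}, formula \eqref{eq:A} defines a constraint dissolving mapping.
\end{lemma}

\begin{proof}
Let $w\in K$ and $M(w)d=0$. Both summands of $d^\top M(w)d$ are nonnegative, so $\Q(w)\nabla H(w)^\top d=0$. By \eqref{eq:slack}, this means $\Q_D(x)\nabla G(x)^\top d=0$ and $\Q_C(s)d=0$, whence $d=0$ by Assumptions~\ref{ass:Q} and~\ref{ass:ND}. Thus $M$ is invertible, and $\A$ is continuously differentiable, on a neighborhood of $K$.

At $w\in\Fs$, we have $H(w)=0$. Hence $\A(w)=w$ and, by the product rule,
\begin{equation}\label{eq:dA}
 \nabla\A(w)^\top=I-\nabla H(w)^\top M(w)^{-1}\nabla H(w)\Q(w).
\end{equation}
Condition (b) follows because $M(w)=\nabla H(w)\Q(w)\nabla H(w)^\top$ at such points, and (c) because $\Q(w)$ vanishes on $N(w)$.
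\end{proof}

The next result contains \cite[Theorem~4.5]{LSJ}.

\begin{theorem}\label{thm:explicit}
Let Assumptions~\ref{ass:P} and~\ref{ass:ND} hold, and let $\A$ be any constraint dissolving mapping, for instance \eqref{eq:A} under Assumption~\ref{ass:Q}. Let Algorithm~\ref{alg} generate $\{w^k\}$ with $\varepsilon^k\to0$. Then every accumulation point $(\bar x,\bar s)$ of $\{w^k\}$ is feasible for \eqref{Eq:Ps}, and $\bar x$ is M-stationary for \eqref{Eq:P}.
\end{theorem}

\begin{proof}
By \eqref{eq:slack} and \ref{N:product}, the premise of \eqref{CQ} reads $\lambda\in\mathcal N_C(s)$ and $-\nabla G(x)^\top\lambda\in\mathcal N_D^{\lim}(x)$. Assumption~\ref{ass:ND} therefore gives \eqref{CQ} on all of $K$. Now apply Proposition~\ref{prop:feas} and Theorem~\ref{thm:main}.
\end{proof}

\begin{remark}
(i) The feasibility assertion needs only bounded residuals, so \cite[Lemma~4.4]{LSJ} is recovered as well. Its proof does not use conditions (a)--(c), and hence applies equally to the plain quadratic penalty, where $\A(w)\equiv w$.

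(ii) For the mapping \eqref{eq:A}, Proposition~\ref{prop:key} can be skipped. Its part (i) follows from Assumption~\ref{ass:ND}, and its part (ii) is immediate because \eqref{eq:dA} shows that $u-Pu\in R(\bar w)$. Thus \cite[Theorem~4.5]{LSJ} needs no auxiliary results other than Lemmas~\ref{lem:bounded} and~\ref{lem:explicit}.
\end{remark}

\section{Conclusion}\label{sec:concl}

We gave a short proof of the two convergence theorems of Liu, Shen, and Jia under weaker hypotheses. At a feasible point, a constraint dissolving mapping for the slack variable formulation excludes nonzero abnormal multipliers, and Assumption~\ref{ass:ND} excludes them at the remaining points of $K$. The multiplier estimates $\beta_{k-1}H(w^k)$ are then bounded along convergent subsequences. This bound gives feasibility, and together with Proposition~\ref{prop:key}(ii) it gives M-stationarity.

\end{document}
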